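\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\DeclareMathOperator{\thin}{thin}
\DeclareMathOperator{\drop}{drop}
\newcommand{\OPT}{\mathrm{OPT}}

\title{On Achieving Max-Min Fairness and Stability under Common Rankings:\\ A Tight $2/3$-Approximation in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Narang, Biswas and Narahari showed that a leximin optimal stable many-to-one matching can be computed efficiently when each side shares a strict ranking of the other, and that ties make the problem NP-hard. We determine how well the value of the worst-off agent can be approximated when the shared rankings have ties. The central case is max-min allocation, or the Santa Claus problem, on \emph{ordered instances}: valuations are additive and follow one ranking of the $n$ items, but are otherwise unrelated, and there are no capacities. We give a deterministic $2/3$-approximation running in time $n^{O(\log^5 n)}$, and prove that every larger constant is NP-hard. Thus $2/3$ is the exact threshold for quasi-polynomial algorithms, unless all of NP has such algorithms. It exceeds $1/2$, beyond which general additive valuations are NP-hard. The same threshold holds for the worst-off agent in an uncapacitated stable (justified envy-free) matching, provided that all agents on a side have the same ranking and the same ties. If ties may differ between agents, it is NP-hard even to decide whether the optimum is positive. For allocation, we also give a $1/2$-approximation in quasi-polynomial time that allows capacities and polylogarithmically many rankings, and a polynomial-time $(1-\varepsilon)$-guarantee for all but $O(\log^4 n)$ agents of an ordered instance.
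\end{abstract}

\section{Introduction}

Agents who disagree about how much things are worth often agree about which things are better. Narang, Biswas and Narahari \cite{NBN} used such agreement to reconcile fairness with stability in college admissions. When students share a strict ranking of the colleges, and colleges share a strict ranking of the students, they compute a leximin optimal stable matching in polynomial time. They show that this becomes NP-hard with ties or without rankings, and ask for broader classes that admit approximately fair stable matchings. This paper asks exactly how much fairness a common ranking makes computable.

\subsubsection*{Motivating Example}
Consider admissions based on a national examination, such as engineering admissions in India \cite{Baswana}. The merit list orders the students, but colleges value it differently. One may care only about a few outstanding candidates, while another wants a large class of good ones. Students, for their part, may regard several colleges as equally good.

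These ties change the problem. Let two colleges both value four students at $4,3,2,1$. If the students strictly prefer the first college, stability gives it an initial segment of the list, and the worse-off college gets at most $4$. If the students are indifferent, both colleges can get $5$. Among equally ranked colleges, stability says nothing about who goes where, and the planner faces a fair allocation problem.

\subsubsection*{Ordered Instances and Tiers}
In this allocation problem all recipients rank the items in the same order. Such \emph{ordered instances} are a basic class in fair division. They contain identical valuations, and they are the worst case for maximin share guarantees \cite{BL}. Yet we know of no earlier max-min guarantee for them beyond those for arbitrary additive valuations. In the two-sided problem, we call valuations \emph{tiered} if all agents on each side have the same ranking with the same ties.

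\subsubsection*{Max-Min Fairness}
A leximin optimal matching first maximizes the value of the worst-off agent, then that of the next, and so on. Approximating all of these values at once is intractable in general \cite{NBN}. We study the first of them, the max-min or egalitarian value. We make no claim about the later entries of the leximin tuple.

\subsubsection*{Contributions}
Our main result is that, without capacities, ordered instances and tiered valuations admit the ratio $2/3$ in quasi-polynomial time, while any larger constant is NP-hard. Table~\ref{tab} also lists two extensions, and two results showing that the two-sided assumptions cannot simply be dropped. The last row answers negatively the question of \cite{NBN} about approximation under isometric valuations or general strict preferences.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{0.37\linewidth}|p{0.32\linewidth}|p{0.21\linewidth}|}
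\hline
\textbf{Setting} & \textbf{Ratio and time} & \textbf{NP-hard ratio}\\ \hline
Allocation, one ranking & $2/3$, $n^{O(\log^5 n)}$ (Thm~\ref{thm:main}) & $2/3+\varepsilon$ (Thm~\ref{thm:hard})\\
\quad all but $O(\log^4 n)$ colleges & $1-\varepsilon$, polynomial (Thm~\ref{thm:poly}) & \\
Allocation, $k$ rankings, capacities & $1/2$, $n^{O(k^2\log^3 n)}$ (Thm~\ref{thm:many}) & $2/3+\varepsilon$ (Thm~\ref{thm:hard})\\ \hline
Stable, strict rankings & exact, polynomial \cite{NBN} & \\
Stable, tiered & $2/3$, $n^{O(\log^5 n)}$ (Thm~\ref{thm:tier}) & $2/3+\varepsilon$ (Thm~\ref{thm:hard})\\
Stable, weak rankings & & any (Thm~\ref{thm:ties})\\
Stable, strict isometric, unranked & & $2^{-n^c}$ (Thm~\ref{thm:iso})\\ \hline
\end{tabular}
\caption{Approximability of the max-min value with $n$ students.}\label{tab}
\end{table}

\section{Preliminaries and Main Results}

\subsection{Definitions and Notation}
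We use the model of \cite{NBN}. There are students $s_1,\dots,s_n$ and colleges $c_1,\dots,c_m$, with $n\ge m$. Student $s_i$ has value $u_i(c_j)$ for $c_j$, and college $c_j$ has value $v_j(s_i)$ for $s_i$. Values are non-negative rationals, and colleges are additive. A matching $\mu$ assigns each student to at most one college, and unmatched agents get value $0$. There are no capacities except in Theorem~\ref{thm:many}. Running times omit a factor polynomial in the input length.

\begin{definition}[Stability]
A pair $(s_i,c_j)$ \emph{blocks} $\mu$ if $u_i(c_j)$ exceeds the value of $s_i$ under $\mu$, and $v_j(s_i)>v_j(s)$ for some $s\in\mu(c_j)$. A matching without a blocking pair is \emph{stable}.
\end{definition}

As in \cite{NBN}, this is the absence of justified envy; non-wastefulness is not required. The \emph{max-min value} $\OPT$ is the largest $\lambda$ such that some stable matching gives every student and every college at least $\lambda$.

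\begin{definition}[Rankings and Tiers]
An instance has \emph{weak rankings} if $u_i(c_1)\ge\dots\ge u_i(c_m)$ for all $i$, and $v_j(s_1)\ge\dots\ge v_j(s_n)$ for all $j$. It is \emph{tiered} if, in addition, the equalities occur in the same places for all students, and in the same places for all colleges.
\end{definition}

Preferences are \emph{strict} if no agent has a tie. Valuations are \emph{isometric} if $u_i(c_j)=v_j(s_i)$ for all $i,j$.

\begin{definition}[Ordered Allocation]
An \emph{allocation} gives disjoint sets $A_1,\dots,A_m$ of students to the colleges; the students' preferences play no role. Its value is $\min_j v_j(A_j)$. The instance is \emph{ordered} if $v_j(s_1)\ge\dots\ge v_j(s_n)$ for all $j$, with arbitrary ties. Positive targets $\lambda_1,\dots,\lambda_m$ are \emph{achievable} if some allocation has $v_j(A_j)\ge\lambda_j$ for all $j$.
\end{definition}

We write $[t]=\{1,\dots,t\}$, $x^+=\max\{x,0\}$ and $L=\lceil\log_2 n\rceil+2$.

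\subsection{Related Work}
\subsubsection*{Fairness in Matching Problems}
The closest work is \cite{NBN}. The block structure in our proof of Theorem~\ref{thm:tier} adapts its description of stable matchings under strict rankings. Matchings without justified envy are studied in \cite{WR,Yokoi}. Krishnaa et al.\ \cite{KLNN} show that maximizing their size under lower quotas is NP-hard, and Theorem~\ref{thm:iso} is a simple cardinal counterpart of that result. Irving, Manlove and Scott \cite{IMS} study master lists with ties in one-to-one markets. Other cardinal objectives include Nash welfare \cite{JV} and the utility gap under fixed quotas \cite{SY}.

\subsubsection*{Fairness in Allocation Problems}
For general additive valuations, a ratio above $1/2$ is NP-hard \cite{BD}. Chakrabarty, Chuzhoy and Khanna \cite{CCK} lose a factor $n^{\varepsilon}$ in polynomial time and a polylogarithmic factor in quasi-polynomial time. They also show that $1/2$ is the threshold when each item interests at most two agents. The case $v_j(s_i)\in\{0,w_i\}$ has been studied extensively since \cite{BS}; a recent bound on its integrality gap is $3.4$ \cite{BH}. For recent quasi-polynomial algorithms for the arborescence case, and for barriers to approximation, see \cite{BR,Arb,Bar}. Identical and proportional valuations have approximation schemes \cite{Woe,AE}. Both are ordered, and Theorem~\ref{thm:hard} shows that these schemes do not extend to all ordered instances unless $\mathrm P=\mathrm{NP}$. Work on ordered instances has mostly concerned shares and envy \cite{BL,PR,AR}.

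Several of our tools are known. Lemma~\ref{lem:round} combines the argument of Beck and Fiala \cite{BF} with dyadic intervals, as in the discrepancy of permutations \cite{Bohus}. Rounding configurations along a sorted list comes from bin packing \cite{KK,EPR}. The count of fractional variables in Theorem~\ref{thm:many} is a case of a principle from multi-budgeted optimization \cite{GRSZ}. Our contribution on the algorithmic side is to create, without leaving any agent short, enough spare items to pay for the rounding.

\subsection{Overview of Main Results}
The main algorithm handles a separate target for every college.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Given an ordered instance and targets $\lambda_j$, a deterministic algorithm running in time $n^{O(\log^5 n)}$ either finds an allocation with $v_j(A_j)\ge\frac23\lambda_j$ for all $j$, or correctly reports that the targets are not achievable. Hence max-min allocation on ordered instances has a $2/3$-approximation in this time.
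\end{restatable}

Under tiers, stability and the students' values cause no further loss.

\begin{restatable}{theorem}{thmtier}\label{thm:tier}
For tiered valuations, one can find in time $n^{O(\log^5 n)}$ a stable matching that gives every student at least $\OPT$ and every college at least $\frac23\OPT$.
\end{restatable}

The same tools give two further results for allocation.

\begin{restatable}{theorem}{thmpoly}\label{thm:poly}
Given an ordered instance, achievable targets $\lambda_j$ and a fixed $\varepsilon>0$, one can find in polynomial time an allocation with $v_j(A_j)\ge(1-\varepsilon)\lambda_j$ for all but $O(\log^4 n)$ colleges.
\end{restatable}

\begin{restatable}{theorem}{thmmany}\label{thm:many}
Suppose each college's valuation is non-increasing along one of $k$ given rankings, and $c_j$ may receive at most $\kappa_j\ge1$ students. Then max-min allocation has a $1/2$-approximation in time $n^{O(k^2\log^3 n)}$.
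\end{restatable}

The ratio in Theorems~\ref{thm:main} and~\ref{thm:tier} is best possible.

\begin{restatable}{theorem}{thmhard}\label{thm:hard}
For every fixed $\varepsilon>0$, a $(2/3+\varepsilon)$-approximation is NP-hard for max-min allocation on ordered instances with values in $\{0,1,2,3\}$. It is also NP-hard for the max-min value of stable matchings under tiered valuations.
\end{restatable}

Finally, outside the tiered setting, stability can rule out approximation altogether.

\begin{restatable}{theorem}{thmties}\label{thm:ties}
Under weak rankings with values in $\{0,1,2\}$, it is NP-hard to decide whether $\OPT>0$.
\end{restatable}

\begin{restatable}{theorem}{thmiso}\label{thm:iso}
Under strict isometric valuations without rankings, it is NP-hard to approximate $\OPT$ within a ratio $2^{-n^c}$, for every fixed integer $c\ge1$.
\end{restatable}

\section{Algorithmic Results}

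The idea behind Theorem~\ref{thm:main} is as follows. Scale every target to $3$, so that each college must receive $2$. One student worth $2$ is enough, and so are two students worth $1$. A bundle of value $3$ that contains neither has students to spare. Since the ranking is common, a spare student can replace any lower-ranked student at any college. Spare students therefore accumulate along the list into a reserve, which pays for rounding a linear program. Near the top of the list there is no reserve yet. We arrange that the only unguessed decisions there are between one student and two, and we make these decisions exactly by a greedy rule.

\subsection{Requests}
Identify $s_t$ with its position $t$. A \emph{request} is a non-decreasing function $a:[n]\to\mathbb Z_{\ge0}$, read as ``at least $a(t)$ of the top $t$ students, for each $t$''. With $a(0)=0$, we say that $a$ has $a(t)-a(t-1)$ \emph{deadlines} at $t$. Let $e_d$ be the request with a single deadline at $d$, and let $e_{n+1}=0$. Inequalities and operations on functions are pointwise. Putting $v_j(n+1)=0$, define
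\[
v_j(a)=\sum_{t=1}^n\big(a(t)-a(t-1)\big)v_j(t)=\sum_{t=1}^n a(t)\big(v_j(t)-v_j(t+1)\big).
\]
In an ordered instance, $v_j(a)$ is linear and monotone in $a$. A set $A$ of students has the same value as its request $t\mapsto|A\cap[t]|$. A family of requests is \emph{feasible} if $\sum_j a_j(t)\le t$ for all $t$. The requests of an allocation are feasible, and the next lemma, with $X=[n]$, gives a converse.

\begin{lemma}\label{lem:serve}
If $X$ is a set of students and $\sum_j a_j(t)\le|X\cap[t]|$ for all $t$, then one can efficiently find disjoint sets $A_j\subseteq X$ with $|A_j|=a_j(n)$ and $v_j(A_j)\ge v_j(a_j)$.
\end{lemma}
\begin{proof}
Sort all deadlines, and serve the $r$-th earliest with the $r$-th best student of $X$. If that deadline is $d$, then $r\le\sum_j a_j(d)\le|X\cap[d]|$. So the student has position at most $d$.
\end{proof}

Let $\mathcal G=\{y2^i: y,i\in\mathbb Z_{\ge0},\ y\le128\}$. For an integer $x\ge0$, let $\langle x\rangle$ be the least element of $\mathcal G$ that is at least $x$. Then $x\le\langle x\rangle\le\frac{65}{64}x$. A request is \emph{coarse} if each of its values is at most $3n$ and lies in $\mathcal G\cup(\mathcal G+1)$. There are $O(L)$ such values, and a coarse request is determined by where it first reaches each of them. Hence there are $n^{O(L)}$ coarse requests.

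We shrink requests in two ways. For an integer $x\ge0$, put
\[
\thin(x)=\big\langle\lceil(2x-1)/3\rceil\big\rangle,\qquad \drop(x)=\big\langle(x-1)^+\big\rangle .
\]
Up to rounding, $\thin$ removes every third deadline of a request and $\drop$ removes the earliest.

\begin{observation}\label{obs}
Both maps are non-decreasing, vanish at $0$, and are at most $\langle x\rangle$. For $x\ge0$ we have $\thin(x)\ge x/2$ and $1+\thin(x)\ge\frac23(1+x)$. For $x\ge1$ we have
\[
\thin(x)\le1+\tfrac34(x-1),\qquad \drop(x)\le\tfrac98(x-1).
\]
\end{observation}
\noindent For the upper bound on $\thin$, note that $\thin(1)=1$, and that $\frac{65}{64}\cdot\frac{2x+1}{3}\le\frac{3x+1}{4}$ for $x\ge2$.

\subsection{Rounding and the Reserve}
The first lemma rounds distributions over requests. Its error depends on the size of a single request, and not on the number of colleges.

\begin{lemma}[Rounding]\label{lem:round}
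Let $\sigma$ be a request with at most $L$ distinct values. Suppose each college has an explicitly listed probability distribution over options, each of which is a request $a\le\sigma$. In polynomial time one can choose an option $a_j$ from the support of each distribution so that
\[
\sum_j a_j\le\sum_j\bar a_j+2L^3\sigma ,
\]
where $\bar a_j$ is the mean of the $j$-th distribution. If some options are marked, the number of marked options chosen can also be kept within $2L^2$ of its expectation.
\end{lemma}
\begin{proof}
Form a matrix with a column for each option of each college. A dyadic interval is a set $\{y2^i+1,\dots,(y+1)2^i\}$ with $y,i\in\mathbb Z_{\ge0}$. For each positive value $s$ of $\sigma$, and each dyadic interval $I\subseteq\{t\in[n]:\sigma(t)\le s\}$, create a row. Its entry for the option $a$ is the number of deadlines of $a$ in $I$, divided by $s$. One more row is the indicator of the marked options. For a fixed $s$ and a fixed interval length, the entries of a column sum to at most $1$, because $a\le\sigma$. There are at most $L-1$ lengths, so each column sums to at most $L(L-1)+1\le L^2$.

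Start from the vector of probabilities. Suppose $N>0$ coordinates lie strictly between $0$ and $1$. Call a row \emph{active} if its entries in these $N$ columns sum to more than $2L^2$. Fewer than $N/2$ rows are active. At most $N/2$ colleges own a fractional coordinate, since each such college owns at least two. So some non-zero direction in the fractional coordinates preserves all active rows and every college's total probability. Move along it until another coordinate becomes integral, and repeat.

A row's total does not change while it is active, and changes by at most $2L^2$ afterwards. If $\sigma(t)=s>0$, then $[t]$ is a disjoint union of at most $L$ dyadic intervals, each with a row for $s$. The error at $t$ is therefore at most $2L^3s$. If $\sigma(t)=0$, all options vanish at $t$.
\end{proof}

The second lemma builds the reserve. Once a few colleges are set aside, the total saving is much larger than any remaining request, at every position at once.

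\begin{lemma}[Reserve]\label{lem:res}
Let $b_j$, $j\in J$, be non-zero requests with $\sum_j b_j(n)\le n$, and let $K\ge2$ be an integer. There are a set $H\subseteq J$ with $|H|\le13KL$, functions $b'_j$, and requests $\Gamma,\rho\le n$ with the following properties.
\begin{enumerate}
\item[(i)] For $j\in H$, $b'_j$ is $\thin(b_j)$ or $\drop(b_j)$. For $j\notin H$, it is the average of the two.
\item[(ii)] $\sum_{j\in J}b'_j+\Gamma/32\le\sum_{j\in J}b_j$, and $\sum_{j\notin H}b'_j\le\Gamma$.
\item[(iii)] Every value of $\rho$ is $0$ or a power of two, and $K\rho\le2\Gamma$.
\item[(iv)] For $j\notin H$, each of $b_j$, $\thin(b_j)$ and $\drop(b_j)$ is at most $\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $b_j=f_j+g_j$, where $f_j=\min\{b_j,1\}$ and $g_j=(b_j-1)^+$. Let $G=\sum_{j\in J}g_j$.

Let $H_1$ consist of those $j$ with $g_j(t)>G(t)/(6K)$ at some position $t$. Such a witness has $2^i\le G(t)<2^{i+1}$ for one of at most $L$ integers $i\ge0$. Let $t_i$ be the last position with $G(t_i)<2^{i+1}$. Every $j$ with a witness of class $i$ has $g_j(t_i)>2^i/(6K)$, so there are at most $12K$ of them. Thus $|H_1|\le12KL$.

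Let $H_2$ consist of the $K$ members of $J\setminus H_1$ whose first deadlines are earliest, or all members if there are fewer. Put $H=H_1\cup H_2$. Use $\thin$ on $H_1$, $\drop$ on $H_2$, and the average elsewhere. Define
\[
F=\sum_{j\in J\setminus H_1}f_j,\qquad \Gamma=F+G\le n .
\]
By Observation~\ref{obs}, the saving $b_j-b'_j$ is at least $g_j/4$ on $H_1$, at least $f_j-g_j/8$ on $H_2$, and at least $f_j/2+g_j/16$ elsewhere. Since $\sum_{j\in H_2}g_j\le G/6$, the total saving is at least
\[
\frac F2+\frac G{16}-\frac3{16}\sum_{j\in H_2}g_j\ \ge\ \frac F2+\frac G{32}\ \ge\ \frac\Gamma{32}.
\]
Also $\sum_{j\notin H}b'_j\le\sum_{j\notin H}b_j\le\Gamma$. This proves (ii).

Let $j\notin H$. If $f_j(t)=1$, then the first deadlines of all $K$ members of $H_2$ are at most $t$, so $F(t)\ge K$. Hence $f_j\le F/K$. As $g_j\le G/K$, we get $b_j\le\lfloor\Gamma/K\rfloor$. Obtain $\rho$ by rounding each positive value of $\lfloor\Gamma/K\rfloor$ up to a power of two. Then $\rho\le2\Gamma/K\le n$, which gives (iii). Powers of two lie in $\mathcal G$, so $\langle b_j\rangle\le\rho$, which gives (iv).
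\end{proof}

\subsection{Reserve-and-Round: A $2/3$-Approximation}
Scale each valuation so that $\lambda_j=3$. Let $p_j$ be the last position that $c_j$ values at $2$ or more, and $q_j$ the last that it values at $1$ or more. Then $p_j\le q_j$. We call $e_{p_j}$ the \emph{single} request of $c_j$, and $2e_{q_j}$ its \emph{pair} request.

If the required position does not exist, we set it to $0$, with $e_0(t)=1$ for all $t\ge0$. All other requests vanish at $0$, and we include $t=0$ in the definition of feasibility. So a feasible family has no deadline at $0$, and every single or pair request in it has value at least $2$.

\subsubsection*{Choosing between Singles and Pairs}
Let $\mathcal R$ be a set of colleges that each make a single or a pair request. If $Q\subseteq\mathcal R$ is the set that makes pair requests, the total load is
\[
\Lambda_Q=\sum_{j\in\mathcal R\setminus Q}e_{p_j}+\sum_{j\in Q}2e_{q_j}.
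\]
Adding $j$ to $Q$ lowers the load by one on $[p_j,q_j)$, raises it by one on $[q_j,n]$, and changes nothing else. Sweep (Algorithm~\ref{alg:sweep}) keeps the load within a bound $\varphi$ at all positions before $T$, where $1\le T\le n+1$.

\begin{algorithm}[ht]
\KwIn{$\mathcal R$, $T$, and a bound $\varphi$ on $\{0,\dots,T-1\}$}
$Q\gets\varnothing$\;
\For{$t=0,\dots,T-1$}{
 \While{$\Lambda_Q(t)>\varphi(t)$}{
  Among $j\in\mathcal R\setminus Q$ with $p_j\le t<q_j$, add to $Q$ one with largest $q_j$; if there is none, fail\;
 }
}
\Return $Q$\;
\caption{Sweep}\label{alg:sweep}
\end{algorithm}

\begin{lemma}\label{lem:sweep}
If Sweep returns $Q$, then $\Lambda_Q\le\varphi$ before $T$. Conversely, suppose some $Q^*\subseteq\mathcal R$ has $\Lambda_{Q^*}\le\varphi$ before $T$. Then Sweep returns a set $Q$, and there is $Q'$ with $Q\subseteq Q'\subseteq\mathcal R$ such that $q_j\ge T$ for all $j\in Q'\setminus Q$, and $\Lambda_{Q'}\le\Lambda_{Q^*}$ on $[T,n]$.
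\end{lemma}
\begin{proof}
An addition made at step $t$ does not raise the load at any position up to $t$. This proves the first claim. It also shows that, throughout step $t$, we have $\Lambda_Q\le\varphi$ before $t$.

Call a set \emph{good} if its load is at most $\varphi$ before $T$, and at most $\Lambda_{Q^*}$ from $T$ on. We show that the current $Q$ always has a good superset $Q'$. Initially $Q'=Q^*$ will do.

At step $t$ we may \emph{prune} $Q'$, by deleting all $j\in Q'\setminus Q$ with $q_j\le t$. This does not raise the load at positions $t$ and later. Every remaining $j\in Q'\setminus Q$ has $q_j>t$, so before $t$ we have $\Lambda_{Q'}\le\Lambda_Q\le\varphi$. Hence the pruned set is good.

Suppose $\Lambda_Q(t)>\varphi(t)$, and let $Q'$ be pruned. Since $\Lambda_{Q'}(t)<\Lambda_Q(t)$, some $j'\in Q'\setminus Q$ has $p_{j'}\le t<q_{j'}$. So Sweep does not fail, and it picks some $j$ with $p_j\le t$ and $q_j\ge q_{j'}$. If $j\notin Q'$, replace $j'$ by $j$ in $Q'$. At positions $t$ and later this does not raise the load, because $q_j\ge q_{j'}$. Before $t$ we again have $\Lambda_{Q'}\le\Lambda_Q\le\varphi$. So $Q\cup\{j\}$ has a good superset. When Sweep ends, prune once more with $t=T$.
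\end{proof}

\subsubsection*{The Algorithm}
Set $R=4L^3$ and $K=192R$. A \emph{guess} consists of:
\begin{itemize}
\item a request $\rho\le n$ whose values are $0$ or powers of two;
\item a position $T\in[n+1]$;
\item a set $D$ of at most $13KL+R$ colleges, and for each $j\in D$ a coarse request $x_j$ with $v_j(x_j)\ge2$.
\end{itemize}
A college outside $D$ is \emph{flexible} if $v_j(\rho)\ge1$, and \emph{rigid} otherwise.

\begin{algorithm}[ht]
\KwIn{An ordered instance with all targets equal to $3$}
\ForEach{guess}{
 Run Sweep on the rigid colleges with $\varphi(t)=t-\sum_{j\in D}x_j(t)$ to get $Q$; on failure, skip this guess\;
 Fix the request $x_j$ for $j\in D$, and the pair request for $j\in Q$\;
 Give each rigid $j\notin Q$ the option $e_{p_j}$, and also the option $2e_{q_j}$ if $q_j\ge T$\;
 Give each flexible $j$ as options all coarse $a\le2+\rho$ that vanish before $T$ and have $v_j(a)\ge2$\;
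 By linear programming, seek distributions over these options such that, for every $t\in[T,n]$, the expected load of all colleges is at most $t-R(1+\rho(t))$\;
 \If{they exist}{
  Round them by Lemma~\ref{lem:round} with $\sigma=2+\rho$, and \Return the allocation of Lemma~\ref{lem:serve}\;
 }
}
Report that the targets are not achievable\;
\caption{Reserve-and-Round}\label{alg:main}
\end{algorithm}

\thmmain*
\begin{proof}
We analyse Algorithm~\ref{alg:main}.

\medskip\noindent\textbf{Any output is correct.}
The function $2+\rho$ has at most $L$ values and bounds every option. No option has a deadline at $0$, since $\Lambda_Q(0)\le\varphi(0)=0$. At $t\ge T$, rounding adds at most $2L^3(2+\rho(t))\le R(1+\rho(t))$, so the load is at most $t$. At $t<T$, flexible colleges have no load. Rigid colleges have load at most $\Lambda_Q(t)\le\varphi(t)$ there, because each additional pair has $q_j\ge T$. So the chosen requests are feasible, and each has value at least $2$.

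\medskip\noindent\textbf{Some guess succeeds.}
Suppose an allocation gives every college at least $3$, and let $a_j^*$ be its requests. We turn it into a guess and a solution of the linear program.

\emph{Step 1: shrink the bundles.}
Call a college \emph{simple} if it holds a student worth at least $2$, or two students each worth at least $1$. Then its single or its pair request is at most $a_j^*$. Let $x_j$ be such a request, and $d_j\ge1$ the position of its deadlines.

Let $J$ be the set of the other colleges. For $j\in J$, let $d_j$ be the position of its best student, and write $a_j^*=e_{d_j}+b_j$. That student is worth less than $2$, so $v_j(b_j)>1$. Both requests
\[
e_{d_j}+\thin(b_j)\qquad\text{and}\qquad e_{d_j}+\drop(b_j)
\]
are coarse and vanish before $d_j$. Both have value at least $2$. Indeed, the first is at least $\frac23a_j^*$, by Observation~\ref{obs}. The second is at least the request of the bundle without its second best student, who is worth less than $1$.

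Apply Lemma~\ref{lem:res} to $(b_j)_{j\in J}$, and put $x_j=e_{d_j}+b'_j$ for $j\in J$. Since $\Gamma/32\ge K\rho/64=3R\rho$, we obtain
\begin{equation}\label{eq:one}
\sum_{j=1}^m x_j(t)+3R\rho(t)\le t\qquad\text{for all }t.
\end{equation}

\emph{Step 2: clear the top of the list.}
Let $\mathcal F$ be the set of colleges outside $H$ with $v_j(\rho)\ge1$. It contains $J\setminus H$, because there $\rho\ge b_j$. Let $W$ consist of the $R$ members of $\mathcal F$ with smallest $d_j$, and let $T$ be the largest of their $d_j$. If $|\mathcal F|<R$, take $W=\mathcal F$ and $T=n+1$.

For each $j\in W$, replace $x_j$ by the coarse request $2\rho$, which has value at least $2$. This removes load at least $Re_T$ and adds load at most $2R\rho$. So \eqref{eq:one} becomes
\begin{equation}\label{eq:two}
\sum_{j=1}^m x_j(t)+R\rho(t)+Re_T(t)\le t\qquad\text{for all }t.
\end{equation}

\emph{Step 3: read off the guess.}
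Take $\rho$, $T$ and $D=H\cup W$, with the requests $x_j$. The flexible colleges are those of $\mathcal F\setminus W$. Each has $d_j\ge T$. Its $x_j$ is a single request, a pair request, or the average of the two requests of Step~1, which are at most $1+\rho$ by Lemma~\ref{lem:res}(iv). In each case $x_j$ is the mean of a distribution over its options.

Every rigid college is simple. Let $Q^*$ be the set of those whose $x_j$ is the pair request. By \eqref{eq:two}, $\Lambda_{Q^*}\le\varphi$ before $T$. So Sweep succeeds, and Lemma~\ref{lem:sweep} supplies a set $Q'$. Giving pairs to $Q'$ and singles to the other rigid colleges uses only permitted requests, and does not raise the load on $[T,n]$. By \eqref{eq:two}, the linear program is feasible.

\medskip\noindent\textbf{Time complexity.}
A guess names $O(L^4)$ colleges and $O(L^4)$ coarse requests, so there are $n^{O(L^5)}$ guesses. Each linear program has $n^{O(L)}$ variables.

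\medskip\noindent\textbf{The max-min value.}
Multiply all original values by a common denominator, so that the optimum is an integer. Run binary search on a common integer target. Keep a lower end that is $0$ or has been accepted, and an upper end that is not achievable. When the ends are adjacent, the lower end is at least the optimum, and we have an allocation achieving two thirds of it.
\end{proof}

\subsection{Stable Matchings under Tiered Valuations}
\thmtier*
\begin{proof}
Let $C_1,\dots,C_h$ be the tiers of equally ranked colleges, best first. A \emph{block matching} has boundaries $0=w_0\le\dots\le w_h=n$, and assigns the students in $(w_{r-1},w_r]$ to colleges of $C_r$. Every block matching is stable: a student who strictly prefers $c_j$ comes after all of its students in the ranking.

Fix a target $\lambda>0$. Let $\beta_i$ be the last tier that $s_i$ values at $\lambda$ or more; reject $\lambda$ if some student has none. Within each class of tied students, renumber so that $\beta_i$ is non-decreasing.

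Suppose a stable matching gives everyone at least $\lambda$. We claim that a block matching does too. All students are matched. If $s_i$ is ranked strictly above $s_{i'}$, she is not in a worse tier, or she would block with the college of $s_{i'}$. Within each class of tied students, permute the students among their seats so that the tier index is non-decreasing. No college's value changes. Each $s_i$ is still in a tier of index at most $\beta_i$, since sorting two sequences preserves a termwise inequality between them. The result is a block matching. Call its boundaries $w_r^*$.

The algorithm sets $w_0=0$. For $r=1,\dots,h$, it lets $w_r$ be the least $w\ge w_{r-1}$ such that:
\begin{itemize}
\item $w\ge i$ for every $i$ with $\beta_i\le r$, and
\item the algorithm of Theorem~\ref{thm:main} returns an allocation for the students $(w_{r-1},w]$, the colleges $C_r$ and the common target $\lambda$.
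\end{itemize}
It rejects $\lambda$ if there is no such $w$. Unused students of a block go to any college of its tier. The first condition forces $w_h=n$ and gives every student at least $\lambda$. The second gives every college at least $\frac23\lambda$.

If $\lambda\le\OPT$, then $w_r\le w_r^*$ by induction, because $w_r^*$ meets the first condition and $(w_{r-1},w_r^*]\supseteq(w_{r-1}^*,w_r^*]$. So $\lambda$ is accepted. Binary search finishes the proof as before, with any block matching serving for $\lambda=0$.
\end{proof}

\subsection{Polynomial Time with Few Exceptions}
If a few colleges may be left out, their bundles can form the reserve, and no guessing is needed.

\thmpoly*
\begin{proof}
We use the approximate solution of the configuration LP of Bansal and Sviridenko \cite{BS}. For achievable targets, it gives in polynomial time a distribution for each $c_j$ over sets of value at least $(1-\varepsilon)\lambda_j$, such that every student is used with total probability at most $1$. View these sets as requests. The expected load at $t$ is at most $t$.

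For each power of two $s\le n$, sort the options of all colleges that have at least $s$ deadlines by the position of their $s$-th deadline. Mark the first $4L^3$ units of probability mass, splitting an option if necessary. If there is less mass, mark all of it. In total, mass at most $4L^4$ is marked.

Let $\sigma(t)$ be the largest power of two $s$ such that some unmarked option has $a(t)\ge s$, or $0$ if there is none. Every unmarked option is at most $2\sigma$. If $\sigma(t)=s>0$, then a full $4L^3$ units were marked for $s$, and all of them have $a(t)\ge s$. So replacing the marked options by the zero request leaves expected load at most $t-4L^3\sigma(t)$.

Apply Lemma~\ref{lem:round} with the bound $2\sigma$. The result is feasible, and at most $4L^4+2L^2$ colleges receive a marked option. Lemma~\ref{lem:serve} gives the allocation.
\end{proof}

\subsection{Several Rankings and Capacities}
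Colleges may follow different merit lists. Lemma~\ref{lem:res} still applies to each list, and bipartite matching resolves the competition between lists.

\thmmany*
\begin{proof}
By scaling and binary search, it suffices to give every college value $1$ whenever some allocation gives every college value $2$. Each college's requests refer to positions in its own ranking. Call $a$ \emph{adequate} for $c_j$ if $v_j(\min\{a,\kappa_j\})\ge1$. Let $\Delta=O(kL)$ be $k$ times the number of values permitted in a coarse request, and put $K=256(\Delta+1)$.

\medskip\noindent\textbf{The guess.}
Fix an allocation of value at least $2$. For a ranking $\pi$, let $J_\pi$ be the set of colleges that follow $\pi$ and hold no student worth $1$ or more. Let $b_j\le\kappa_j$ be their requests. Both $\thin(b_j)\ge b_j/2$ and $\drop(b_j)\ge(b_j-1)^+$ are adequate.

Apply Lemma~\ref{lem:res} to $J_\pi$, obtaining $H_\pi,\Gamma_\pi,\rho_\pi$. Let $\ell=\sum_{j\in J_\pi\setminus H_\pi}b'_j$, and let $P_\pi=\langle\lceil\ell\rceil\rangle$, a coarse request. We have $\ell\le\Gamma_\pi$, and $\rho_\pi\ge1$ wherever $\ell>0$. Hence $P_\pi\le\ell+\Gamma_\pi/64+2\rho_\pi$. Also $(2\Delta+2)\rho_\pi\le\Gamma_\pi/64$, by the choice of $K$. So
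\begin{equation}\label{eq:slots}
Z_\pi:=\sum_{j\in H_\pi}b'_j+P_\pi+2\Delta\rho_\pi\ \le\ \sum_{j\in J_\pi}b_j .
\end{equation}
For each $\pi$, guess $H_\pi$, its adequate coarse requests $b'_j$, and $P_\pi$ and $\rho_\pi$. This involves $O(k^2L^2)$ colleges and coarse requests, so there are $n^{O(k^2L^3)}$ guesses.

\medskip\noindent\textbf{The linear program.}
Build a bipartite graph with the students on the right. On the left, put a \emph{slot} for each deadline $d$ of each $Z_\pi$, adjacent to the top $d$ students of $\pi$. Also put each unguessed college on the left, adjacent to the students it values at $1$ or more.

Use a variable $y_e\ge0$ for each edge. For each unguessed college $j$, following $\pi$, use a variable $x_{j,a}\ge0$ for each adequate coarse $a\le\rho_\pi$. The variables at each left node sum to $1$, and those at each student sum to at most $1$. Finally, require
\begin{equation}\label{eq:pool}
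\sum_{j\text{ following }\pi}\ \sum_a x_{j,a}\,a(t)\le P_\pi(t).
\end{equation}
We impose \eqref{eq:pool} only at the last position of each interval on which $P_\pi$ is constant. These at most $\Delta$ constraints imply it for all $t$. For the correct guess the program is feasible. By \eqref{eq:slots}, the slots of $\pi$ can be matched to students held by $J_\pi$. Colleges of $J_\pi\setminus H_\pi$ mix $\thin$ and $\drop$ equally, and each remaining unguessed college keeps one student worth at least $1$.

\medskip\noindent\textbf{Rounding.}
Take a vertex of the program. We claim that at most $2\Delta$ of its $x$-variables are fractional. Consider the graph of fractional edges, on the nodes that have a fractional variable. No such node has a variable equal to $1$. Take a component with $N$ nodes, $E\ge N-1$ edges, $f$ fractional $x$-variables and $N'$ tight node constraints. We check that $E+f-N'\ge f/2$.

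This is clear if $N'<N$ or $f\ge2$. If $N'=N$ and $f=0$, all degrees are at least two, so $E\ge N$. The case $N'=N$, $f=1$ is impossible: subtracting the student equations from the left equations would make the one fractional $x$-variable an integer.

At a vertex, there are no more fractional variables than tight constraints involving them. So the quantities $E+f-N'$ sum to at most $\Delta$, and the claim follows.

Give each college that has a positive $x$-variable one corresponding request. For each $\pi$, these requests sum to at most $P_\pi+2\Delta\rho_\pi$. The slots and the other unguessed colleges are fully covered by $y$, so an integral matching covers them. By Lemma~\ref{lem:serve}, the students matched to the slots of $\pi$ can serve all guessed and chosen requests for $\pi$, each truncated at its capacity. Every college gets value at least $1$.
\end{proof}

\section{Intractability}

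\subsection*{Hardness of Approximation beyond $2/3$}
\thmhard*
\begin{proof}
We reduce from the following NP-complete problem \cite{GJ}.

\medskip\noindent\textbf{Numerical 3-Dimensional Matching:} Given positive integers $x_i,y_i,z_i$ for $i\in[N]$, with total sum $NB$, decide whether they can be split into $N$ triples of sum $B$, each containing one number from each list.

\medskip
Create a college for every triple of indices $(i,j,k)$ with $x_i+y_j+z_k=B$. Let $\delta_i$ be the number of colleges with first index $i$. We may assume $\delta_i\ge1$, as otherwise the answer is no. The students form three groups, ranked in the order $X,Y,Z$.
\begin{itemize}
\item $X$ has $\delta_i-1$ students with label $x_i$ for each $i$, in increasing order of label. College $(i,j,k)$ values such a student at $3$ if her label is at most $x_i$, and at $2$ otherwise.
\item $Y$ has students with labels $y_1,\dots,y_N$, in decreasing order of label. College $(i,j,k)$ values such a student at $2$ if her label is at least $y_j$, and at $1$ otherwise.
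\item $Z$ has students with labels $z_1,\dots,z_N$, in decreasing order of label. College $(i,j,k)$ values such a student at $1$ if her label is at least $z_k$, and at $0$ otherwise.
\end{itemize}
The instance is ordered, $|X|=m-N$, and $n=m+N$.

Given a numerical matching, give each of its $N$ colleges the corresponding students of $Y$ and $Z$. For each $i$, give the other $\delta_i-1$ colleges with first index $i$ one student of $X$ with label $x_i$. Every college gets $3$.

Conversely, suppose every college gets at least $3$, and let $r$ colleges hold exactly one student. That student lies in $X$, so $r\le m-N$. Counting students gives $r+2(m-r)\le m+N$, so $r=m-N$. The remaining set $\mathcal T$ of $N$ colleges shares $Y\cup Z$, two students each. Each of them needs a student of $Y$. So each holds one student of $Y$ worth $2$ and one of $Z$ worth $1$.

Sum the label inequalities. Over $\mathcal T$, the $y$-numbers total at most $\sum_i y_i$, and the $z$-numbers total at most $\sum_i z_i$. Outside $\mathcal T$, the $x$-numbers total at least $\sum_i(\delta_i-1)x_i$, so over $\mathcal T$ they total at most $\sum_i x_i$. But all numbers of $\mathcal T$ together total $NB$. Hence every label inequality is an equality. The triples of $\mathcal T$ therefore use each of the three multisets exactly, and form a numerical matching.

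So it is NP-hard to distinguish optimum at least $3$ from optimum at most $2$. For stable matchings, take $\varepsilon$ rational and add $\varepsilon(n+1-t)/n^2$ to every $v_j(s_t)$. This makes the colleges' ranking strict and adds at most $\varepsilon$ to any bundle. Let every student value every college at $3$. The instance is tiered, and every matching that places all students is stable. The two cases become $\OPT\ge3$ and $\OPT\le2+\varepsilon$, which a $(2/3+\varepsilon)$-approximation distinguishes.
\end{proof}

\subsection*{Hardness without Tiers}
Both remaining reductions start from a CNF formula with $N$ variables and $M$ clauses. Number the literals $1,\dots,2N$, so that $2i-1$ and $2i$ belong to variable $i$.

\thmties*
\begin{proof}
The colleges, in order, are $c_1,\dots,c_{2N}$, followed by blocks $1,\dots,M$. Each block has $N-1$ ordinary colleges and then one special college. The students, in order, are the groups $S_1,\dots,S_{2N}$, where $S_g=\{s_{g,0},\dots,s_{g,M}\}$, followed by $z_1,\dots,z_N$. All values not listed below are $0$.
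\begin{itemize}
\item $c_g$ values the students of $S_1,\dots,S_g$ at $2$, and all later students up to $z_{\lceil g/2\rceil}$ at $1$.
\item Every college in a block values all students of all groups at $1$.
\item $s_{g,h}$ values $c_1,\dots,c_g$ at $2$. If $h\ge1$, she values at $1$ every later college that precedes the special college of block $h$. She also values that special college at $1$ if literal $g$ occurs in clause $h$.
\item $z_i$ values $c_1,\dots,c_{2i}$ at $1$.
\end{itemize}
These are weak rankings.

Suppose an assignment satisfies the formula. If $g$ is the false literal of variable $i$, match $S_g\cup\{z_i\}$ to $c_g$. If $g$ is true, match $s_{g,0}$ to $c_g$. For each $h\ge1$, match the $N$ students $s_{g,h}$ with $g$ true to the $N$ colleges of block $h$, giving the special college one whose literal occurs in clause $h$. Everyone has positive value. Only a student $s_{g,h}$ in a block strictly prefers another college, namely some $c_{g'}$ with $g'\le g$. College $c_g$ holds only a student worth $2$. For $g'<g$, college $c_{g'}$ values her at $1$ and each of its own students at $1$ or more. So the matching is stable.

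Conversely, take a stable matching in which everyone has positive value. Say that $g$ \emph{exports} if a student of $S_g$ is matched in a block. Student $z_i$ is at some $c_{g'}$ with $g'\le2i$. Put $g=\max\{g',2i-1\}$. Then $c_{g'}$ strictly prefers every student of $S_g$ to $z_i$, and these students strictly prefer $c_{g'}$ to every college in a block. So $g$ does not export, and at most one literal of each variable exports.

Each of the $NM$ colleges in the blocks needs a student, who must be some $s_{g,h}$ with $h\ge1$ and $g$ exporting. Hence exactly one literal of each variable exports, and these $NM$ students fill the blocks, one per college. Student $s_{g,h}$ cannot be in a block later than $h$. By downward induction on $h$, block $h$ holds exactly the students $s_{g,h}$ with $g$ exporting. The one at its special college shows that clause $h$ contains an exporting literal. So the exporting literals satisfy the formula.
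\end{proof}

\thmiso*
\begin{proof}
For each literal $g$, create a college $c_g$ and students $w_g,y_g$. Create a college $d_i$ for each variable, and a student $z_h$ for each clause. The pair $(w_g,c_g)$ has value $4$, the pair $(y_g,c_g)$ has value $3$, and the pair $(y_g,d_{\lceil g/2\rceil})$ has value $2$. The pair $(z_h,c_g)$ has value $1$ if $g$ occurs in clause $h$. All other pairs have value $0$. To make preferences strict, add distinct positive amounts, each at most $\delta=2^{-n^c}/(2n)$, to the values of all pairs.

Given a satisfying assignment, match each $w_g$ to $c_g$. Match $y_g$ to $c_g$ if $g$ is true, and to $d_{\lceil g/2\rceil}$ otherwise. Match $z_h$ to her favourite college among the true literals of her clause. A student can strictly prefer only colleges $c_g$ of false literals, and each of these holds only its top student $w_g$. So the matching is stable and $\OPT\ge1$.

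Conversely, suppose a stable matching gives everyone more than $n\delta$. Each $d_i$ holds some $y_g$ with $g\in\{2i-1,2i\}$. Choose one such $g$ and make it false. College $c_g$ holds no $z_h$, or it would block with $y_g$. But each $z_h$ is at the college of a literal of her clause, so that literal is true. Hence an unsatisfiable formula gives $\OPT\le n\delta<2^{-n^c}$.
\end{proof}

\section{Conclusion and Future Work}
Unless NP has quasi-polynomial algorithms, the best max-min ratio attainable in quasi-polynomial time is exactly $2/3$, both for ordered allocation and for stable matchings under tiered valuations, without capacities. When ties differ between agents, or rankings are absent, the stable problem has no comparable guarantee.

The main question left open is whether $2/3$ can be reached in polynomial time. Our algorithm spends its time guessing coarse requests for polylogarithmically many colleges. Theorem~\ref{thm:poly} avoids the guessing only by leaving some colleges out. With capacities, or with two rankings, the threshold for allocation lies between $1/2$ and $2/3$, and we have not determined it. We also leave open the stable problem in which only one side has ties that differ between agents.

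\end{document}
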